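# The Minimum Jamming Energy per Secret Bit for a Deaf Relay and a Noiseless Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel Gaussian relay-eavesdropper channel whose relay does not hear the source and may jam with any signal, structured or not. We establish an upper bound on the secrecy rate for all gains and powers. If the eavesdropper is noiseless, the destination does not hear the relay, and the source power grows without bound, this bound is the secrecy capacity at every relay power. The minimum jamming energy per secret bit is then $eN_0\ln 2$, which is $e$ times the Shannon limit. The converse rests on a sharp coupling theorem: every square-integrable random vector $J$, in any dimension, can be written as $T+N$ with $N$ standard Gaussian and $I(J;T)\le\mathbb E\|J\|^2/(2e)$. At finite source power we find the secrecy capacity at every SNR for one subchannel with a noiseless eavesdropper, provided that the received jamming is at least $17/8$ times the source signal and the relay-destination link is absent or strong. We also obtain a sharp smoothing inequality for lattices.

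## I. Introduction

A relay that cannot hear the source can still protect it by jamming. This idea appears as noise forwarding in [3], as cooperative jamming in [6], and as helping interference in [5]. Structured jamming can outperform Gaussian jamming [7], and the secure degrees of freedom and approximate capacities have been studied in [8]–[10]. These high-SNR results do not determine how much jamming one secret bit costs.

Awan, Zaidi and Vandendorpe [1, Theorem 4], [2, Theorem 4], following [4], bound the secrecy rate with a deaf relay by replacing the relay's signal with Gaussian noise. Let $p$ and $q$ denote the source and jamming powers at a noiseless eavesdropper, in units of the destination's noise. For one subchannel their expression is $[\mathcal C(p)-\mathcal C(p/q)]^+$, where $\mathcal C(x)=\frac12\ln(1+x)$.

The replacement needs justification. Gaussian noise is the worst noise for a Gaussian input, but the source and relay design their signals together. In fact the expression vanishes for $q\le1$, while jamming in bursts gives a positive rate. The Sato-type bound of [5, Lemma 3], applied with the relay's signal removed at the destination, is valid and equals $\mathcal C(pq/(p+q))$. For large $p$ and small $q$, it exceeds the rate of bursty Gaussian jamming by a factor of $e$.

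In this paper we close that gap. For every number of subchannels and every relay power, we prove a converse that bursty Gaussian jamming meets when the eavesdropper is noiseless, the relay is unheard at the destination, and the source power tends to infinity. The proof gives the eavesdropper side information that turns an arbitrary jamming vector into Gaussian noise. It does so in many steps, whose costs cancel according to a stick-breaking rule.

We then treat finite source power. For one subchannel with a noiseless eavesdropper and $q\ge17p/8$, we find the secrecy capacity at every SNR if the relay-destination link is absent or strong. We do not determine it for finite $p>8q/17$ or for links of intermediate strength. For a noisy eavesdropper, we prove tightness only at high source power, with the relay unheard at the destination, and when the eavesdropper's noise plus jamming is at least $e$ times the destination's noise.

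Finally, we apply the results to fading channels and to lattices, and give numerical examples.

Information is measured in nats unless stated otherwise. The letters $G,G'$ denote standard Gaussian vectors independent of everything else. We write

$$
\psi(q)=\begin{cases}q/(2e),&0\le q\le e,\\ \tfrac12\ln q,&q\ge e,\end{cases}
$$

for the least concave majorant of $[\frac12\ln q]^+$.

## II. The Parallel Channel with a Deaf Relay

On subchannel $l=1,\dots,L$ at time $i$, the destination and the eavesdropper receive

$$
\begin{aligned}
Y_{l,i}&=X_{1l,i}+\sqrt{\rho_{1l}}\,X_{2l,i}+Z_{l,i},\\
Y_{2l,i}&=X_{1l,i}+\sqrt{\rho_{2l}}\,X_{2l,i}+Z_{2l,i}.
\end{aligned}\tag{1}
$$

The noises are independent, white and Gaussian, with variances $\sigma_l^2>0$ and $\sigma_{2l}^2\ge0$. The eavesdropper is *noiseless* if every $\sigma_{2l}$ is zero. A code that is secure in this case is secure for every eavesdropper noise level.

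The source encodes a uniform message $W$ stochastically. The relay has private randomness and is *deaf*: its input $X_2^n$ is independent of $(W,X_1^n)$. It may have any joint law across time and subchannels. The power constraints are

$$
\frac1n\sum_{l,i}\mathbb E X_{jl,i}^2\le P_j,\qquad j=1,2.
$$

As in [1], a rate $R$ is achievable if the error probability and $I(W;Y_2^n)/n$ tend to zero. The secrecy capacity $C_s(P_1,P_2)$ is the supremum of achievable rates. Giving $X_2^n$ to the destination and applying Fano's inequality yields

$$
nR\le I(W;X_1^n+Z^n)-I(W;Y_2^n)+o(n).\tag{2}
$$

## III. A Coupling Theorem

**Theorem 1.** *Let $J$ be a random vector in $\mathbb R^d$ with finite second moment. There is a random vector $T$, jointly distributed with $J$, such that $J-T\sim\mathcal N(0,I_d)$ and*

$$
I(J;T)\le\sum_{k=1}^d\psi(\mathbb EJ_k^2)\le\frac{\mathbb E\|J\|^2}{2e}.\tag{3}
$$

*The constant $1/(2e)$ is the best possible in every dimension.*

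Only the law of $J-T$ is prescribed. If $J-T$ must also be independent of $J$, as in dithered quantization [14], a Gaussian source of variance $q$ requires $\mathcal C(q)$ per dimension.

*Proof.* We first prove the bound $\mathbb E\|J\|^2/(2e)$.

**a) Composition of steps.** A *step* takes a vector $V$, draws $T$ from a conditional law given $V$, and outputs $V-T$. Its *cost* is $I(V;T)$.

Start from $V_0=J$ and apply several steps with fresh randomness, so that $V_k=V_{k-1}-T_k$. Then

$$
I\Big(J;\sum_kT_k\Big)\le\sum_kI(J,T_1,\dots,T_{k-1};T_k)=\sum_kI(V_{k-1};T_k).\tag{4}
$$

It therefore suffices to follow the laws of the $V_k$ and add the costs.

**b) The basic step.** Let $U$ have the law of $J/\sqrt e$, and put

$$
\iota(s)=I(U;\sqrt s\,U+G)\le\tfrac s2\,\mathbb E\|U\|^2.\tag{5}
$$

Suppose that the current vector has the law of $V=aU+\sqrt g\,G$, with $a>0$. For $y>0$, use the conditional law, given $V$, of

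$$
T=\frac{a\sqrt y}{1+y}\,(\sqrt y\,U+G').
$$

The output has the law of $a'U+\sqrt{g'}\,G$, where

$$
a'=\frac a{1+y},\qquad g'=g+\frac{a^2y}{(1+y)^2}.\tag{6}
$$

If $g=0$, the cost is $\iota(y)$. If $g>0$, put $x=a^2/g$. Then $V$ and $T$ are conditionally independent Gaussian observations of $U$ at SNRs $x$ and $y$. Together they are equivalent to one observation at SNR $x+y$. Hence

$$
I(V;T)=I(U;T)-I(U;T\mid V)=\iota(x)+\iota(y)-\iota(x+y).\tag{7}
$$

Define $\omega(t)=t/(1+t)$, $u=a^2+g$ and $r=a^2/u$, so that $x=r/(1-r)$. From (6),

$$
u'=u\,\frac{1+x+y}{(1+x)(1+y)},\qquad r'=r-\big[\omega(x)+\omega(y)-\omega(x+y)\big].\tag{8}
$$

**c) Stick breaking.** Fix $\delta>0$. We maintain a list of positive lengths $\ell_j$ such that

$$
\sum_j\ell_j=1+\delta,\qquad u=\frac e{\prod_j(1+\ell_j)},\qquad r=1-\sum_j\omega(\ell_j),\tag{9}
$$

and such that the total cost so far is $\sum_j\iota(\ell_j)$.

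The first step starts from $(a,g)=(\sqrt e,0)$ and uses $y=1+\delta$. It establishes these properties for the list with the single entry $1+\delta$.

Suppose they hold, and let $\ell$ be the largest entry. Since $t\,\omega(t)=t-\omega(t)$,

$$
r+\delta=\sum_j\ell_j\,\omega(\ell_j)\le\ell(1-r).
$$

Thus $\ell\ge x+\delta$. Apply the basic step with $y=\ell-x$, and replace $\ell$ in the list by the two entries $x$ and $y$. By (7) and (8), all the properties are preserved. In particular, the negative term in (7) cancels the cost $\iota(\ell)$ paid earlier.

By (6), each such step divides $x$ by at least $(1+\delta)^2$. After finitely many steps, $x\le\delta$.

**d) The last step.** Since $\ln(1+t)\ge\omega(t)$, (9) gives $u\le e^r$. Consequently

$$
g=(1-r)u\le(1-r)e^r\le1.
$$

Now use $T=aU+\sqrt{1-g}\,G'$. The output is standard Gaussian, and the cost is at most $\iota(x)$. By (5), the total cost is at most

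$$
\sum_j\iota(\ell_j)+\iota(x)\le(1+2\delta)\,\frac{\mathbb E\|J\|^2}{2e}.
$$

The couplings of $J$ with a standard Gaussian vector form a weakly compact set, and mutual information is weakly lower semicontinuous. We may therefore let $\delta\to0$.

**e) Large coordinates.** Let $q_k=\mathbb EJ_k^2$ and $c_k=\min\{1,e/q_k\}$. Precede the construction by the step whose $k$th coordinate is

$$
(1-c_k)J_k+\sqrt{c_k(1-c_k)q_k}\,G_k.
$$

Its cost is at most $\sum_k\frac12\ln(1/c_k)$, and its output has second moments $\min\{q_k,e\}$. Applying the bound already proved to this output gives (3).

Finally, let $J\sim\mathcal N(0,eI_d)$. Every admissible $T$ satisfies $I(J;T)\ge h(J)-h(J-T)=d/2$, so the constant is optimal. ∎

## IV. Gaussian Channel

### A. Upper bound on the secrecy rate

**Theorem 2.** *For the channel (1) with a deaf relay, and for all gains, noise levels and powers,*

$$
C_s(P_1,P_2)\le R^{\rm up}:=\max_{\sum_lP_{2l}\le P_2}\ \sum_{l=1}^L\psi(q_l),\qquad q_l=\frac{\sigma_{2l}^2+\rho_{2l}P_{2l}}{\sigma_l^2}.\tag{10}
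$$

*Proof.* Divide subchannel $l$ by $\sigma_l$. Let $X\in\mathbb R^{nL}$ be the scaled source input, and let $J$ be the scaled jamming plus noise at the eavesdropper, who observes $X+J$.

Take $T$ from Theorem 1, with $(J,T)$ independent of $(W,X)$. Then $(W,X+J-T)$ has the law of $(W,X+G)$. Therefore

$$
I(W;X+G)-I(W;X+J)\le I(W;T\mid X+J)\le I(W,X,J;T)=I(J;T).
$$

Let $P_{2l}$ be the relay's average power on subchannel $l$. By (3) and concavity, $I(J;T)\le n\sum_l\psi(q_l)$. The result follows from (2). ∎

### B. Secrecy capacity at high source power

**Theorem 3.** *Let the relay be deaf, with $\rho_{1l}=0$ for all $l$. Suppose that some maximizer in (10) has $\sigma_{2l}=0$ or $q_l\ge e$ on each subchannel. Then*

$$
\lim_{P_1\to\infty}C_s(P_1,P_2)=R^{\rm up}.
$$

*In particular, let the eavesdropper be noiseless, and let $a_l=\rho_{2l}/\sigma_l^2$ be not all zero. For every $P_2>0$,*

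$$
\lim_{P_1\to\infty}C_s(P_1,P_2)=\frac12\sum_l\tau_l\ln(a_lw),\tag{11}
$$

*where $w>0$ and $\tau_l\in[0,1]$ satisfy $w\sum_l\tau_l=P_2$, with $\tau_l=1$ if $a_lw>e$ and $\tau_l=0$ if $a_lw<e$. Terms with $\tau_l=0$ are omitted.*

*Proof.* **Upper bound:** This is Theorem 2.

**Lower bound:** Use subchannel $l$ for a fixed fraction $\tau_l=\min\{1,q_l/e\}$ of the time. During that fraction, the relay sends white Gaussian noise of power $P_{2l}/\tau_l$. By assumption, the eavesdropper's total noise variance is then $\sigma_l^2q_l/\tau_l$. The resulting parallel Gaussian wiretap channel [11] supports rates tending to

$$
\sum_l\frac{\tau_l}2\ln\frac{q_l}{\tau_l}=\sum_l\psi(q_l)
$$

as $P_1\to\infty$.

For (11), the derivative of $P\mapsto\psi(a_lP)$ is $\frac12\min\{a_l/e,1/P\}$. Thus $P_{2l}=\tau_lw$ satisfies the optimality conditions of the concave problem (10), with multiplier $1/(2w)$. ∎

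The optimal relay therefore jams at a single power level, on the best subchannels only. It uses a duty cycle on the marginal ones.

**Corollary 1.** *With a deaf relay and a noiseless eavesdropper, every achievable rate $R>0$, in bits, satisfies*

$$
\frac{P_2}{R}\ge\frac{2e\ln2}{\max_la_l}.
$$

*If every $\rho_{1l}$ is zero, the right side is the infimum over all powers and codes.*

For one subchannel with $\rho_2=1$ and $N_0=2\sigma^2$, the minimum jamming energy per secret bit is $eN_0\ln2$. This is $2.75$ dB above $N_0$.

### C. Secrecy capacity at finite source power

Let $L=1$ and $\sigma_2=0$, and put $p=P_1/\sigma^2>0$ and $q=\rho_2P_2/\sigma^2$. Let $p^\ast$ be the unique positive solution of

$$
\ln(1+p^\ast)-\frac{p^\ast}{1+p^\ast}=\ln\Big(1+\frac pq\Big),\tag{12}
$$

and put $\bar p=\max\{p,p^\ast\}$.

**Theorem 4.** *For one subchannel with a deaf relay, a noiseless eavesdropper and $q\ge17p/8$,*

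$$
C_s(P_1,P_2)\le\begin{cases}\dfrac{p}{2(1+p^\ast)},&p\le p^\ast,\\[2mm] \mathcal C(p)-\mathcal C(p/q),&p\ge p^\ast.\end{cases}\tag{13}
$$

*Equality holds if $\rho_1=0$ or $\rho_1/\rho_2\ge(1+\bar p)^2/\bar p$.*

*Proof.* **Upper bound:** See Appendix A.

**Lower bound:** Transmit for a fraction $\tau=p/\bar p$ of the time, with powers $(p/\tau,q/\tau)$. By (12), the right side of (13) equals $\tau[\mathcal C(\bar p)-\mathcal C(p/q)]$. If $\rho_1=0$, Gaussian jamming and a Gaussian wiretap code achieve this rate. The strong link is treated in Appendix B. ∎

**Remark 1.** With a strong link, noise forwarding with Gaussian codebooks [3] gives rate zero, because $I(X_1,X_2;Y_2)$ is infinite. The capacity-achieving scheme in Appendix B instead uses cosets of a common linear code.

**Remark 2.** For $q\le1$, the capacities in Theorems 3 and 4 are positive, while the expression of [1], [2] is zero. That expression is continuous in $\sigma_2$, and eavesdropper noise cannot reduce the secrecy capacity. Hence it also fails as an upper bound for small $\sigma_2>0$.

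## V. Fading Channel

Consider the complex channel

$$
Y=h_{sd}X_1+h_{rd}X_2+Z,\qquad Y_2=h_{se}X_1+h_{re}X_2,
$$

with a deaf relay, $Z\sim\mathcal{CN}(0,\sigma^2)$, and i.i.d. fading states known to all nodes. Put $a=|h_{sd}h_{re}|^2/(\sigma^2|h_{se}|^2)$. Assume that $a$ has a density on $(0,\infty)$ and that $\mathbb E\ln(1+a)<\infty$, as under independent Rayleigh fading.

**Corollary 2.** *For $P_2>0$, let $w$ solve $w\Pr\{aw\ge e\}=P_2$. Then*

$$
C_s(P_1,P_2)\le\mathbb E\big[\ln(aw)\,\mathbf 1\{aw\ge e\}\big].
$$

*If $h_{rd}=0$, equality holds in the limit $P_1\to\infty$.*

*Proof.* Condition on the state sequence, normalize the source gains and the destination's noise, and repeat the proof of Theorem 2. A symbol with relay power $P$ contributes at most

$$
2\psi(aP)\le P/w+[\ln(aw)-1]^+.
$$

Averaging gives the bound. For achievability, both nodes transmit only when $aw\ge e$, and the relay sends Gaussian noise of power $w$. The fading wiretap rate [11] tends to the stated value by monotone convergence. ∎

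## VI. Application to Lattices

Let $\Lambda\subset\mathbb R^d$ be a full-rank lattice. Let $f_t$ be the density of $\sqrt t\,G\bmod\Lambda$ relative to the uniform law, and let $D(f_t)$ be its divergence from that law.

Secrecy proofs for lattice codes use the flatness factor $\|f_t-1\|_\infty$ [15]. Using $D(f_t)$ instead gains half a nat for suitably chosen lattices [16], which corresponds to a factor of $e$ in variance. The next result shows that no lattice gains more.

**Corollary 3.** *For every full-rank lattice and every $t>0$,*

$$
\|f_{et}-1\|_\infty\le e^{D(f_t)}-1.
$$

*The factor $e$ in the subscript cannot be reduced.*

*Proof.* By scaling, take $t=1$. Let $\Theta=\sum_{x\in\Lambda}e^{-\|x\|^2/(2e)}$, and let $J\in\Lambda$ have probabilities $e^{-\|x\|^2/(2e)}/\Theta$. Then $H(J)=\ln\Theta+\mathbb E\|J\|^2/(2e)$, so Theorem 1 gives $\ln\Theta\le H(J\mid T)$.

Write the standard Gaussian vector $N=J-T$ as $\tilde N+M$, with $\tilde N$ in a fundamental cell and $M\in\Lambda$. Since $T$ determines $\tilde N$,

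$$
H(J\mid T)=H(M\mid T)\le H(M\mid\tilde N)=\tfrac d2\ln(2\pi e)-h(\tilde N).
$$

Adding $\ln\operatorname{vol}(\Lambda)-\frac d2\ln(2\pi e)$ gives $\ln f_e(0)\le D(f_1)$. The Fourier coefficients of $f_e$ are positive, so $\|f_e-1\|_\infty=f_e(0)-1$.

For sharpness, dilate $\Lambda$ without bound. Then $\ln f_c(0)-D(f_1)\to\frac d2\ln(e/c)$, which is positive for $c<e$. ∎

Related characterizations of the smoothing parameter in [17] lose a factor of $2$ in standard deviation, whereas the factor here is $\sqrt e$. For binary linear codes, an analogous bound on the weight enumerator in terms of erasure-channel equivocation is due to Samorodnitsky [18].

## VII. Numerical Results

The table gives rates in bits for one subchannel with a noiseless eavesdropper and $\rho_1=0$. The first three rows use Theorem 3. The last three use Theorem 4, with $p^\ast\approx1.382$.

| $p$ | $q$ | Expression of [1], [2] | Secrecy capacity | Sato-type bound [5] |
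|---|---|---|---|---|
| $\infty$ | 0.25 | 0 | 0.066 | 0.161 |
| $\infty$ | 1 | 0 | 0.265 | 0.500 |
| $\infty$ | 10 | 1.661 | 1.661 | 1.730 |
| 0.1 | 0.3 | 0 | 0.030 | 0.052 |
| 1 | 3 | 0.292 | 0.303 | 0.404 |
| 10 | 30 | 1.522 | 1.522 | 1.544 |

## Appendix A: Converse for Theorem 4

Put

$$
\lambda=\frac p{p+q}\le\frac8{25},\qquad\theta^\ast=\frac{p^\ast}{1+p^\ast},\qquad\Phi(\theta)=-\ln(1-\theta)-\theta.
$$

Then (12) reads $\Phi(\theta^\ast)=\Phi(\lambda)+\lambda$. Let $U,S\in\mathbb R^n$ have finite second moments, with $S$ independent of $(W,U)$. We prove that

$$
I(W;\sqrt{p^\ast}\,U+G)-I(W;\sqrt\lambda\,U+\sqrt{1-\lambda}\,S)\le\frac{\theta^\ast-\lambda}2\,\mathbb E\|U\|^2+\frac\lambda2\,\mathbb E\|S\|^2.\tag{14}
$$

We use the I-MMSE identity [13], also conditionally on side information: for square-integrable $Q$, the derivative of $I(Q;\sqrt s\,Q+G)$ in $s$ is half the minimum mean squared error (MMSE) of $Q$.

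Let $m(t)$ be the MMSE of $S$ given $\sqrt{1-t}\,S+\sqrt t\,G$. It is continuous on $[0,1]$, with $m(0)=0$ and $m\le\mathbb E\|S\|^2$.

**a) States.** We consider observations made of scalar linear combinations of $U$ and $S$ plus Gaussian noise. The *type* $\Sigma$ of an observation is the $2\times2$ posterior covariance it would leave in each coordinate if $U$ and $S$ were standard Gaussian.

The linear estimate for this Gaussian reference is a sufficient statistic for every input law. It equals $(I-\Sigma)(U,S)^{\mathsf T}$ plus noise of covariance $\Sigma-\Sigma^2$. Observations of the same type are therefore equivalent.

Every type with $\Sigma_{12}<0$ can be written as

$$
\Sigma_{11}=1-\theta,\qquad\Sigma_{12}=-\sqrt{\theta(1-\theta)r},\qquad\Sigma_{22}=\beta+\theta r,
$$

where $0<\theta<1$, $r>0$ and $0\le\beta<\alpha:=\beta+r\le1$. It is realized by

$$
A=\sqrt\theta\,U+\sqrt{(1-\theta)r}\,S+N_A,\qquad B=\sqrt{1-\alpha}\,S+N_B,
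$$

with noises that make $A$ and $B$ independent standard Gaussian vectors under the reference. Given $U$, the pair $(A,B)$ is equivalent to $\sqrt{1-\beta}\,S+\sqrt\beta\,G$.

Write $F=I(W;A,B)$. We start from $(\theta,\alpha,\beta)=(\lambda,1,0)$, where $F$ is the second mutual information in (14).

**b) Two operations.** *Forgetting* degrades $B$ by scaling it and adding noise. It raises $\alpha$ and $\beta$ by the same amount, subject to $\alpha\le1$. It fixes $\theta$ and cannot increase $F$.

*Observing* adjoins

$$
T=\sqrt\eta\,(S-\gamma U)+G,\qquad\gamma=\sqrt{(1-\theta)r/\theta},\qquad0<\eta<\lambda.
$$

It replaces $\beta$ by $\beta^+=\beta/(1+\eta\beta)$. It increases $F$ by at most

$$
\begin{aligned}
I(U;T\mid A,B)&=I(U,S;T\mid A,B)-I(S;T\mid U,A,B)\\
&\le\frac\eta2\Big[m(\alpha)+\gamma^2\,\mathbb E\|U\|^2-m(\beta^+)\Big].
\end{aligned}\tag{15}
$$

For the first term we estimated $S-\gamma U$ by $\mathbb E[S\mid B]$, and used that $U$ is independent of $(S,B)$.

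Since $\Sigma(-\gamma,1)^{\mathsf T}=(-\gamma,\alpha)^{\mathsf T}=:v$, the new type is

$$
\Sigma^+=\Sigma-\frac{\eta\,vv^{\mathsf T}}{1+\eta(\gamma^2+\alpha)}.
$$

It again has a negative off-diagonal entry, and $\theta^+\ge\theta$. Using $\theta r=\Sigma_{12}^2/\Sigma_{11}$, we get, uniformly for $\theta\ge\lambda$,

$$
\begin{aligned}
\theta^+&=\theta+\eta\gamma^2+O(\eta^2),\\
\Phi(\theta^+)&=\Phi(\theta)+\eta(\alpha-\beta)+O(\eta^2),\\
\theta^+r^+&=\theta r-\eta(\alpha^2-\beta^2)+O(\eta^2).
\end{aligned}\tag{16}
$$

**c) The schedule.** Fix a small $\varepsilon>0$. Place $M$ tokens at position $0$, and put $\eta=\lambda/M$. While $r\ge\varepsilon$, repeat the following round.

1. Choose a lowest token, at position $b$, and forget until $\beta=b$.
2. Move the token to $\alpha=b+r$.
3. Observe.

The lowest position never decreases, and observing does not raise $\beta$. Thus a round is possible whenever $b+r\le1$.

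Each round moves a token up by at least $\varepsilon$, so there are at most $M/\varepsilon$ rounds. Let $b_j$ be the token positions. Summing (16) gives, after any number of rounds,

$$
\Phi(\theta)=\Phi(\lambda)+\eta\sum_jb_j+o(1),\qquad\theta r=\eta\sum_j(1-b_j^2)+o(1),\tag{17}
$$

uniformly as $M\to\infty$ with $\varepsilon$ fixed.

We now check that $b+r\le1$ for large $M$. This is immediate if $b=0$. Otherwise $b\ge\varepsilon$, and (17) gives

$$
\lambda\varepsilon\le\theta r\le\lambda(1-b^2)+o(1).\tag{18}
$$

In particular, $1-b\ge\varepsilon/3$. Put

$$
c=\lambda-\Phi(2\lambda)+\Phi(\lambda)=2\lambda-\ln\frac{1-\lambda}{1-2\lambda}.
$$

This is concave in $\lambda$, vanishes at $0$, and equals $0.64-\ln(17/9)>0$ at $8/25$. Hence $c>0$. By convexity of $\Phi$ and (17),

$$
\Phi\big(\lambda(1+b)\big)\le\Phi(\lambda)+(\lambda-c)b\le\Phi(\theta)-c\varepsilon+o(1).
$$

Thus $\theta\ge(1+c')\lambda(1+b)$ for some $c'>0$ independent of $M$ and of the round. Now (18) gives $r\le(1-b)/(1+c')+o(1)<1-b$, as required.

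**d) The total cost.** In the sum of (15) over all rounds, replacing $m(\beta^+)$ by $m(\beta)$ costs $o(1)$, by uniform continuity. The terms in $m$ then telescope along each token, leaving

$$
\frac\eta2\sum_jm(b_j)\le\frac\lambda2\,\mathbb E\|S\|^2.
$$

By (16), the sum of the terms $\eta\gamma^2$ is $\theta-\lambda+o(1)$. Therefore

$$
F_{\rm end}-F_{\rm start}\le\frac{\theta-\lambda}2\,\mathbb E\|U\|^2+\frac\lambda2\,\mathbb E\|S\|^2+o(1).
$$

At the end $r<\varepsilon$. By (17), $\eta\sum_j(1-b_j)\le\varepsilon+o(1)$, and hence $|\Phi(\theta)-\Phi(\theta^\ast)|\le\varepsilon+o(1)$.

The noise $N_A$ has variance $(1-\theta)(1-r)$. With $s=\theta/[(1-\theta)(1-r)]$,

$$
F_{\rm end}\ge I(W;A,S)-I(S;A\mid U)\ge I(W;\sqrt s\,U+G)-\frac{r\,\mathbb E\|S\|^2}{2(1-r)}.
$$

Let $M\to\infty$ and then $\varepsilon\to0$. Then $s\to p^\ast$, and (14) follows by continuity in the SNR.

**e) Conclusion.** Let $X=X_1^n/\sigma$ and $J=\sqrt{\rho_2}\,X_2^n/\sigma$. Take

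$$
U=X/\sqrt{\bar p},\qquad S=J\sqrt{p/(q\bar p)}.
$$

Both have second moment at most $np/\bar p$, and $\sqrt\lambda\,U+\sqrt{1-\lambda}\,S$ is a multiple of $X+J$.

If $p\le p^\ast$, then (2) and (14) give $R\le\theta^\ast p/(2p^\ast)$. This is the first case of (13).

If $p>p^\ast$, the I-MMSE identity and the linear estimator give

$$
I(W;\sqrt p\,U+G)-I(W;\sqrt{p^\ast}\,U+G)\le\frac n2\int_{p^\ast}^p\frac{ds}{1+s}.
$$

Hence $R\le\mathcal C(p)-\mathcal C(p^\ast)+\theta^\ast/2$, which equals $\mathcal C(p)-\mathcal C(p/q)$ by (12). ∎

## Appendix B: Achievability with a Strong Link

The scheme combines structured jamming [7] with the common linear hashing of Körner and Marton [19]. Normalize the channel as

$$
Y=X+\sqrt b\,J+G,\qquad Y_2=X+J,\qquad b=\rho_1/\rho_2.
$$

We show that powers $(p,q)$ achieve $\mathcal C(p)-\mathcal C(p/q)$ whenever $b\ge(1+p)^2/p$.

Take independent Gaussian variables of variances $p$ and $q$. Clip them at $\pm1/\delta$ and round them toward zero onto $\delta\mathbb Z$, obtaining $X$ and $J$. Embed the alphabets in a prime field large enough that their sums do not wrap around.

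For $k$ i.i.d. copies, let $\mathsf H$ be a uniformly random matrix over this field, and put $Q=(\mathsf H,\mathsf HX^k,\mathsf HJ^k)$. Given $Q$, the vectors $X^k$ and $J^k$ are independent. We may thus use $Q$ as a public time-sharing variable, with the relay drawing $J^k$ from its conditional law. The wiretap coding theorem [12] achieves the rate

$$
\frac1k\big[I(X^k;Y^k\mid Q)-I(X^k;Y_2^k\mid Q)\big].\tag{19}
$$

The variable $Q$ determines $\mathsf HY_2^k$, and $H(\mathsf HY_2^k\mid\mathsf H)\ge H(\mathsf HJ^k\mid\mathsf H)$ by independence. Therefore

$$
\begin{aligned}
I(X^k;Y_2^k\mid Q)&=H(Y_2^k\mid Q)-H(J^k\mid Q)\\
&\le\big[kH(Y_2)-H(\mathsf HY_2^k\mid\mathsf H)\big]-\big[kH(J)-H(\mathsf HJ^k\mid\mathsf H)\big]\\
&\le k\,[H(Y_2)-H(J)].
\end{aligned}
$$

Choose the hash rate just above $\max\{H(J\mid Y),H(X\mid Y,J)\}$. By linear Slepian–Wolf coding, $(Y^k,Q)$ determines first $J^k$ and then $X^k$ with vanishing error probability. So $I(X^k;Y^k\mid Q)/k$ is asymptotically at least, up to an arbitrarily small loss,

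$$
\min\{H(X)-H(J)+I(J;Y),\ I(X;Y\mid J)\}.\tag{20}
$$

Let $\delta\to0$. Then $H(X)+\ln\delta$ and $H(J)+\ln\delta$ tend to the Gaussian differential entropies. Also

$$
H(Y_2)+\ln\delta\le\tfrac12\ln\big(2\pi e(p+q+\delta^2/12)\big),
$$

so $\limsup\,[H(Y_2)-H(J)]\le\mathcal C(p/q)$. By lower semicontinuity, the lower limit of (20) is at least

$$
\min\Big\{\tfrac12\ln\frac pq+\mathcal C\Big(\frac{bq}{1+p}\Big),\ \mathcal C(p)\Big\}.
$$

This equals $\mathcal C(p)$ when $b\ge(1+p)^2/p$. Substitution in (19) completes the proof. ∎
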